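# BUDGET-CONSTRAINED STOCHASTIC APPROXIMATION WITH THE EXACT MINIMAX ERROR

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth, strongly convex stochastic programs with condition number $\kappa$, given $M$ gradient samples and a budget of $K$ projections. Accelerated schemes are known to come within a constant factor of the best mean-squared error with $O(\sqrt\kappa\log M)$ projections. We remove this factor. (I) For any nonincreasing steplengths bounded by the inverse Lipschitz constant, projections can be skipped at random with no change in the worst-case error of projected stochastic approximation. (II) Consequently, $O(\sqrt\kappa\log M)$ projections in expectation give exactly the minimax error of schemes with unlimited projections. When the noise is small, this costs a burn-in whose length does not depend on $M$. (III) A lower bound for all randomized schemes determines the number of projections needed for the exact error within a factor that approaches two. It also determines, with its leading constant, the number needed to come within $1+\varepsilon$ of that error.

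## 1 INTRODUCTION

Stochastic approximation (SA) goes back to Robbins and Monro (1951). In its projected form it spends one projection per sample, which is wasteful when each projection is a difficult convex program. Shanbhag and Blanchet (2015) therefore proposed separate budgets for samples and projections. Their problem is

$$\min_{x\in X}\ f(x):=\mathbb E[f(x,\omega)],\tag{1}$$

with solution $x^*$. We take $X\subseteq\mathbb R^n$ to be closed and convex, and $f$ to be $\eta$-strongly convex with $L$-Lipschitz gradient on $\mathbb R^n$. At any $x\in\mathbb R^n$, a fresh independent sample gives an unbiased gradient with $\mathbb E\|\nabla f(x,\omega)-\nabla f(x)\|^2\le\nu^2$, where $\nu>0$. The initial point satisfies $\mathbb E\|x_1-x^*\|^2\le D$. Enlarging $L$ if necessary, we assume $\kappa:=L/\eta\ge32$. Write

$$\sigma^2:=\frac{\nu^2}{\eta^2M},\qquad r_M:=\Big(\frac1D+\frac{\eta^2M}{\nu^2}\Big)^{-1},\qquad p^*:=\frac{\sigma^2}{D+\sigma^2},\qquad \rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

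Shanbhag and Blanchet analyze the update

$$x_{k+1}:=\Pi_X(x_k-\gamma_kg_k),\tag{SA}$$

where $g_k$ averages $N_k$ sampled gradients at $x_k$. For a constant steplength, their Theorems 3 and 6 bound the mean-squared error by $q^KD$ plus a sampling term, with $q=1-2\eta\gamma+\gamma^2L^2\ge1-\kappa^{-2}$. Table 1 compares this with other guarantees.

| Scheme | Mean-squared error | Projections |
|---|---|---|
| Shanbhag and Blanchet (2015) | $O(\sigma^2\ell)$ | $O(\kappa^2\ell)$ |
| (SA) with the sharp classical recursion | $r_M$ | $O(\kappa\ell)$ |
| Accelerated schemes with batches | $O(\sigma^2)$ | $O(\sqrt\kappa\,\ell)$ |
| Mishchenko et al. (2022) | $\tilde O(\sigma^2)$ | $\tilde O(\sqrt M)$ |
| **Theorem 3** | $r_M$ | $O(\sqrt\kappa\,\ell)$ |
| **Any scheme (Theorem 4)** | at least $r_M$ | at least $\frac12\sqrt{\kappa-1}\,\ell$ to attain $r_M$ |

Table 1: Guarantees for large $M$ and $\nu^2\ge L\eta D$, with $\ell=\ln(1+D/\sigma^2)$.

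**Research question:** A *scheme* knows $\eta,L,\nu,D,x_1$ and may randomize. It samples at most $M$ gradients, accesses $X$ only through $\Pi_X$, and returns the result of its last projection. Let $Q$ be its number of projections. Let $\mathscr R(M,K)$ be the infimum, over schemes with $\mathbb E[Q]\le K$ on every instance, of the worst-case mean-squared error over instances of all dimensions. **How large must $K$ be before the projection budget costs no accuracy at all?** Our answer has three parts.

(I) Projecting at step $k$ with probability about $\gamma_k\sqrt{\eta L}$ preserves the exact worst-case error bound of (SA) (Lemma 1 and Proposition 2).

(II) If $\nu^2\ge L\eta D$, then $\mathscr R(M,K)=r_M$ once
$$K\ge(\sqrt{2\kappa}+4)\ln(2+2D/\sigma^2)+2\ln\kappa+56.$$
For smaller noise, a budget of the same order gives error at most $r_{M-M_0}$, with $M_0$ independent of $M$ (Theorems 3 and 4).

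(III) We prove a lower bound in $M$ and $K$ jointly and use it to locate the optimal number of projections (Theorem 4 and Proposition 5).

Unlike (SA), our scheme samples gradients outside $X$, which is why the assumptions are imposed on $\mathbb R^n$. Its output is feasible. The closest earlier work is as follows.

**Variable sample size schemes:** Growing batches were studied by Friedlander and Schmidt (2012). Zhang et al. (2013) obtained error $O(1/M)$ with $O(\kappa\log M)$ projections. Combining batches with acceleration reduces the count to $O(\sqrt\kappa\log M)$ (Ghadimi and Lan 2013, Kulunchakov and Mairal 2020, Jalilzadeh et al. 2022). These bounds lose at least a constant factor in the error, and hence in the simulation budget.

**Skipped projections:** Up to the choice of parameters, our update is the ProxSkip method of Mishchenko et al. (2022); see also Condat and Richtárik (2023). With projection probability $\pi$, the ProxSkip analysis gives the contraction factor $1-\min\{\eta\gamma,\pi^2\}$. For steplengths near $1/(\eta M)$, this calls for about $\sqrt M$ projections. We reduce the probability from $\sqrt{\eta\gamma}$ to about $\gamma\sqrt{\eta L}$ by adding a primal-dual cross term to the Lyapunov function. Such terms are familiar from hypocoercivity (Villani 2009).

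**Sharp constants:** Exactly optimal gradient methods are known in the absence of noise (Taylor and Drori 2023, Upadhyaya et al. 2026). Grimmer and Shen (2026) find optimal stochastic gradient steplengths for smooth convex problems, and Jiang and Pananjady (2026) study instance-dependent optimality. To our knowledge, no earlier scheme attains $r_M$ with an accelerated number of projections.

Section 2 analyzes the scheme, and Section 3 treats the optimal number of projections. Section 4 evaluates the bounds on an example, and Section 5 concludes.

## 2 STOCHASTIC APPROXIMATION WITH RANDOM PROJECTION TIMES

Fix sample sizes $N_1,\dots,N_T$ and steplengths $1/L\ge\gamma_1\ge\dots\ge\gamma_T>0$. Let $\vartheta\in(0,1]$ satisfy $L\gamma_k\le\vartheta$ for $k\ge2$, and put

$$\alpha_k:=\eta\gamma_k,\qquad c:=\frac{2-\vartheta}{\kappa},\qquad m:=\sqrt{2/c}\in(\sqrt\kappa,\sqrt{2\kappa}\,].$$

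Starting from $s_0=c_0=0$, define the deterministic sequences

$$\begin{aligned}
s_k&:=\big[(1-\alpha_k)^2s_{k-1}^2+\alpha_k(1-\alpha_k)c_{k-1}+\alpha_k^2\big]^{1/2},&\qquad c_k&:=\min\{c,s_k/2\},\\
\bar c_k&:=(1-\alpha_k)c_{k-1}+\alpha_k,&\qquad \pi_k&:=\frac{\bar c_k-c_k}{s_k-c_k}.
\end{aligned}\tag{2}$$

The scheme keeps an estimate $y_k$ of $y^*:=-\nabla f(x^*)/\eta$, with $y_1=0$. At step $k$, it tosses an independent coin and sets

$$\begin{aligned}
\hat x_k&:=x_k-\gamma_kg_k-\alpha_ky_k,\\
x_{k+1}&:=\begin{cases}\Pi_X(\hat x_k+s_ky_k)&\text{with probability }\pi_k,\\ \hat x_k&\text{otherwise,}\end{cases}\\
y_{k+1}&:=y_k+(\hat x_k-x_{k+1})/s_k.
\end{aligned}\tag{3}$$

It returns $\bar x:=\Pi_X(x_{T+1}+c_Ty_{T+1})$. With $u_k:=x_k-x^*$ and $v_k:=y_k-y^*$, our Lyapunov function is

$$V_k:=\|u_k\|^2+2c_{k-1}u_k^Tv_k+s_{k-1}^2\|v_k\|^2.$$

Let $\mathscr F_k$ denote the history before step $k$.

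**Lemma 1** For every $k$, we have $0\le\pi_k\le\min\{1,\alpha_k/(s_k-c_k)\}$ and

$$\mathbb E[V_{k+1}\mid\mathscr F_k]\le(1-\eta\gamma_k)^2V_k+\frac{\gamma_k^2\nu^2}{N_k}.$$

*Proof.* Write $\alpha=\alpha_k\le1/\kappa$. We first check the probabilities. Since $s_1=\bar c_1=\alpha_1$, we have $\pi_1=1$. For $k\ge2$, the bounds $s_{k-1}\ge\alpha_{k-1}\ge\alpha$ and $c\ge\alpha$ give $c_{k-1}\ge\alpha/2$. Using $s_{k-1}\ge2c_{k-1}$,

$$s_k^2-\bar c_k^2=(1-\alpha)^2(s_{k-1}^2-c_{k-1}^2)-\alpha(1-\alpha)c_{k-1}\ge(1-\alpha)c_{k-1}\big[3(1-\alpha)c_{k-1}-\alpha\big]\ge0.$$

Thus $\pi_k\le1$. By (2),

$$(1-\alpha)s_{k-1}\le s_k\le(1-\alpha)s_{k-1}+\alpha.$$

The left inequality gives $c_k\ge(1-\alpha)c_{k-1}$, so $\bar c_k-c_k\le\alpha$. If $c_{k-1}=s_{k-1}/2$, the right inequality gives $c_k\le s_k/2\le\bar c_k$. If $c_{k-1}=c$, then $c_k\le c\le\bar c_k$. This proves the bounds on $\pi_k$.

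Next, let $\hat u:=\hat x_k-x^*$. If step $k$ projects, then $y_{k+1}$ is normal to $X$ at $x_{k+1}$. Since $y^*$ is normal to $X$ at $x^*$, we get $u_{k+1}^Tv_{k+1}\ge0$. Also $u_{k+1}+s_kv_{k+1}=\hat u+s_kv_k$, and so

$$V_{k+1}=\|\hat u+s_kv_k\|^2-2(s_k-c_k)u_{k+1}^Tv_{k+1}\le\|\hat u+s_kv_k\|^2.$$

If it does not project, then $V_{k+1}=\|\hat u\|^2+2c_k\hat u^Tv_k+s_k^2\|v_k\|^2$. Because $\pi_ks_k+(1-\pi_k)c_k=\bar c_k$, the average of $V_{k+1}$ over the coin is at most

$$\|\hat u\|^2+2\bar c_k\hat u^Tv_k+s_k^2\|v_k\|^2.\tag{4}$$

Define $e:=u_k-(\nabla f(x_k)-\nabla f(x^*))/\eta$. The function $f-\frac\eta2\|\cdot\|^2$ is convex with $(L-\eta)$-Lipschitz gradient, so cocoercivity of that gradient gives

$$u_k^Te\le-\|e\|^2/(\kappa-1).\tag{5}$$

With $a:=(1-\alpha)u_k+\alpha e$ and $w_k:=g_k-\nabla f(x_k)$, we have $\hat u=a-\alpha v_k-\gamma_kw_k$. The conditional expectation of (4) is therefore the sum of $\gamma_k^2\mathbb E[\|w_k\|^2\mid\mathscr F_k]\le\gamma_k^2\nu^2/N_k$ and

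$$\begin{aligned}
&\|a\|^2+2(\bar c_k-\alpha)a^Tv_k+(s_k^2+\alpha^2-2\alpha\bar c_k)\|v_k\|^2\\
&\quad=(1-\alpha)^2V_k+\alpha(1-\alpha)\Big[2u_k^Te+\frac{\alpha}{1-\alpha}\|e\|^2+c_{k-1}\big(2e^Tv_k-\|v_k\|^2\big)\Big].
\end{aligned}$$

By (5) and $2e^Tv_k-\|v_k\|^2\le\|e\|^2$, the bracket is at most

$$\Big(\frac\alpha{1-\alpha}+c_{k-1}-\frac2{\kappa-1}\Big)\|e\|^2.$$

For $k=1$, this is nonpositive because $c_0=0$ and $\alpha\le1/\kappa$. For $k\ge2$, it is nonpositive because $\alpha/(1-\alpha)\le\vartheta/(\kappa-1)$ and $c_{k-1}\le(2-\vartheta)/\kappa$. ∎

We now unroll this recursion and count the projections.

**Proposition 2** Let $p:=\prod_{k=1}^T(1-\eta\gamma_k)$. Scheme (3) has the following properties.

(i) Its error satisfies
$$\mathbb E\|\bar x-x^*\|^2\le p^2D+\sum_{k=1}^T\frac{\gamma_k^2\nu^2}{N_k}\prod_{j=k+1}^T(1-\eta\gamma_j)^2.\tag{6}$$

(ii) Its number of projections satisfies
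$$\mathbb E[Q]\le(m+4)\ln\frac2p+2\ln\kappa+20\ln\frac8{L\gamma_1}.$$

(iii) Let $K>\bar K\ge\mathbb E[Q]$. If the coins are drawn in advance and redrawn until $Q\le K$, then (6) holds with its right side divided by $1-e^{-(K-\bar K)^2/(2K)}$.

*Proof.* **(i)** Since $x^*=\Pi_X(x^*+c_Ty^*)$ and $c_T\le s_T$,
$$\|\bar x-x^*\|^2\le\|u_{T+1}+c_Tv_{T+1}\|^2\le V_{T+1}.$$
Now apply Lemma 1 and $V_1=\|u_1\|^2$.

**(ii)** Let $k_0$ be the first index with $s_{k_0}\ge2c$, or $T$ if there is none.

For $2\le k\le k_0$, we have $s_{k-1}<2c\le4/\kappa\le1/8$ and $c_{k-1}=s_{k-1}/2$. With $z:=\alpha_k/s_{k-1}\in(0,1]$,

$$\frac{s_k^2}{s_{k-1}^2}=(1-\alpha_k)^2+\frac{z(1-\alpha_k)}2+z^2\ge1+\frac z2-2\alpha_k\ge1+\frac z4\ge e^{z/5}.$$

Hence $\pi_k\le2\alpha_k/s_k\le2z\le20\ln(s_k/s_{k-1})$. Also $s_k\le2s_{k-1}\le8/\kappa$. These steps therefore contribute at most $20\ln(8/(L\gamma_1))$.

For $k>k_0$, we show inductively that $s_k\ge2c$. If $s_{k-1}\ge2c$, then $c_{k-1}=c=2/m^2$, so

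$$s_k^2\ge(1-\alpha_k)^2s_{k-1}^2+\big(1-(1-\alpha_k)^2\big)m^{-2}.$$

As $m^{-2}\ge4c^2$, the induction closes. Put $b:=1-8c\in(0,1)$ and $\tau_k:=\sum_{j=k_0+1}^k\alpha_j$. The same inequality gives $m^2s_k^2\ge1-be^{-2\tau_k}$. Consequently,

$$\pi_k\le\alpha_k\Big(\frac1{s_k}+\frac{2c}{s_k^2}\Big)\le\alpha_kF(\tau_k),\qquad F(\tau):=\frac m{\sqrt{1-e^{-2\tau}}}+\frac4{1-be^{-2\tau}}.$$

The function $F$ is decreasing and $\tau_T\le\ln(1/p)$. Thus

$$\sum_{k>k_0}\pi_k\le\int_0^{\ln(1/p)}F(\tau)\,d\tau=m\operatorname{arccosh}\frac1p+2\ln\frac{p^{-2}-b}{1-b}\le(m+4)\ln\frac2p+2\ln\frac\kappa8.$$

The first step and the output add two projections, and $2\le2\ln8$.

**(iii)** The count $Q$ is a sum of independent Bernoulli variables. Chernoff's bound gives
$$\mathbb P[Q>K]\le e^{K-\bar K}(\bar K/K)^K\le e^{-(K-\bar K)^2/(2K)}.$$
Conditioning on $Q\le K$ multiplies the expectation of a nonnegative variable by at most $1/\mathbb P[Q\le K]$. ∎

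**Remark:** The right side of (6) is the classical bound for (SA), which projects at every step. Both schemes attain it when $f=\frac\eta2\|x-x^*\|^2$ and $X=\mathbb R^n$.

We next choose the steplengths so that all samples carry equal weight. Let $K_0:=2\ln\kappa+56$ and

$$h(p):=p^2D+(1-p)^2\sigma^2=r_M+(D+\sigma^2)(p-p^*)^2.$$

**Theorem 3 (Minimax error under a logarithmic computational budget)**

(i) Let $p\in(0,1)$ and $\vartheta\in(0,1]$ satisfy $t_0:=pM/(1-p)\ge\kappa/\vartheta$. Take $N_1:=\min\{M,\lfloor t_0/(\kappa-1)\rfloor\}$, and then $N_k:=1$ until $M$ samples have been used. Set $t_k:=t_{k-1}+N_k$ and $\gamma_k:=N_k/(\eta t_k)$. Then
$$\mathbb E\|\bar x-x^*\|^2\le h(p),\qquad\mathbb E[Q]\le(m+4)\ln(2/p)+K_0.$$

(ii) Suppose $\nu^2\ge L\eta D$, and take $\vartheta:=L\eta D/\nu^2$. For all $M\ge1$ and $K>K_0+(m+4)\ln2$,
$$\mathscr R(M,K)\le r_M+(D+\sigma^2)\Big(2e^{-(K-K_0)/(m+4)}-p^*\Big)_+^2.\tag{7}$$

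(iii) Suppose $\nu^2<L\eta D$ and $M\ge M_0:=\lceil\frac\kappa2\ln(3L\eta D/\nu^2)\rceil$. Take $T=M$, $N_k=1$, $\vartheta=1$ and $\gamma_k=1/(L+\eta(k-M_0)_+)$. Then
$$\mathbb E\|\bar x-x^*\|^2\le r_{M-M_0},\qquad\mathbb E[Q]\le(\sqrt{2\kappa}+4)\ln(16D/\sigma^2)+K_0.$$

*Proof.* **(i)** The steplengths are nonincreasing, $L\gamma_1\le1$, and $L\gamma_k\le\kappa/t_0\le\vartheta$ for $k\ge2$. Since $1-\eta\gamma_k=t_{k-1}/t_k$, the products in (6) telescope. The full product is $t_0/(t_0+M)=p$, and the bound equals

$$\frac{t_0^2D+M\nu^2/\eta^2}{(t_0+M)^2}=h(p).$$

If $N_1=M$, then $Q=2$. Otherwise $N_1\ge t_0/(2(\kappa-1))$, so $L\gamma_1\ge1/2$. Apply Proposition 2(ii) and $20\ln16<56$.

**(ii)** Use (i) with $p=\max\{p^*,2e^{-(K-K_0)/(m+4)}\}$. This choice is admissible because $p\ge p^*$ implies $t_0\ge\nu^2/(\eta^2D)=\kappa/\vartheta$.

**(iii)** By Lemma 1,

$$\mathbb E[V_{M_0+1}]\le e^{-2M_0/\kappa}D+\frac{\nu^2}{\eta^2(2\kappa-1)}\le\frac{\nu^2}{\eta^2\kappa}.$$

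The remaining steps telescope as in (i), with $t_0=\kappa$. The error is at most $\nu^2/(\eta^2(\kappa+M-M_0))$, which is at most $r_{M-M_0}$ because $\kappa>\nu^2/(\eta^2D)$. Since $M\ge M_0\ge\kappa/2$,

$$\frac1p=\Big(1-\frac1\kappa\Big)^{-M_0}\frac{\kappa+M-M_0}{\kappa}\le\frac{4L\eta D}{\nu^2}\cdot\frac{2M}\kappa=\frac{8D}{\sigma^2}.$$

Proposition 2(ii) gives the count. ∎

**Remark:** The excess error in (7) decays linearly in $K$ and vanishes at a finite budget. For $p=p^*$, we have $t_0=\nu^2/(\eta^2D)$, which does not involve $M$. A single run therefore attains $r_M$ whichever budget $M\ge\lfloor t_0/(\kappa-1)\rfloor$ it is stopped at.

**Remark:** Suppose the variance is only bounded by $\nu^2+\zeta^2\|x-x^*\|^2$, as in stochastic quadratic programs. Since $V_k\ge\frac34\|u_k\|^2$, Lemma 1 holds with $\frac43\gamma_k^2\zeta^2$ added to its contraction factor. For $N_k=1$ and $\gamma_k=1/(L+\eta k)$, the sequence $a_k:=(\kappa+k)^2\mathbb E[V_{k+1}]$ then satisfies $a_k\le(1+O(k^{-2}))a_{k-1}+\nu^2/\eta^2$. This gives first $a_k=O(k)$ and then $a_k\le k\nu^2/\eta^2+O(\ln k)$. The error is thus at most $(1+o(1))\sigma^2$, still with $O(\sqrt\kappa\log M)$ projections.

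## 3 STOCHASTIC APPROXIMATION WITH THE FEWEST PROJECTIONS

We now prove a lower bound of the same form as (7). It combines the tridiagonal quadratic of Nesterov (2004) with the Gaussian prior argument of Pinsker (1980). Related chains appear in lower bounds for communication and proximal oracles (Arjevani and Shamir 2015, Woodworth and Srebro 2016). Our treatment of randomized queries follows the idea of the block Krylov reduction of Chewi et al. (2023).

**Theorem 4 (Lower bound under both budgets)** For all $M,K\ge1$,

$$\mathscr R(M,K)\ge h(\max\{p^*,\rho^K\})=r_M+(D+\sigma^2)(\rho^K-p^*)_+^2.$$

This holds even for quadratic $f$, Gaussian noise, and compact $X$ containing $x_1$.

*Proof.* Split $D=D_1+D_2$ with $D_1\ge0$ and $D_2>0$, and take $x_1=0$. We build a random instance in which one component needs many projections and the other needs many samples.

*The instance.* Fix $J\ge2$ and $d\ge1$. Let $\Delta$ be the $J\times J$ tridiagonal matrix with diagonal $(2,\dots,2,2-\rho)$ and off-diagonal entries $-1$. The quadratic forms of $\Delta$ and $4I-\Delta$ are

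$$z_1^2+\sum_{j<J}(z_j\mp z_{j+1})^2+(1\mp\rho)z_J^2,$$

so both are positive definite. Hence $\Lambda:=\eta I+\frac{L-\eta}4\Delta$ has spectrum in $(\eta,L)$. Define the invertible matrices

$$A:=\Big(\frac{LI-\Lambda}{L-\eta}\Big)^{1/2},\qquad B:=\Big(\frac{\Lambda-\eta I}{L-\eta}\Big)^{1/2}.$$

They satisfy $A^2+B^2=I$ and $\eta A^2+LB^2=\Lambda$.

Let these matrices act by left multiplication on the Euclidean space $\mathbb R^{J\times d}$. Let $\mathcal K_k$ consist of the matrices supported on the first $\min\{k,J\}$ entries of the first column. Let $z^*\in\mathcal K_J$ have first column proportional to $(\rho,\dots,\rho^J)$, with $\|z^*\|^2=D_1$. The identity $(1-\rho)^2/\rho=4/(\kappa-1)$ gives $\Lambda z^*\in\mathcal K_1$. Both $A^2$ and $B^2$ map $\mathcal K_k$ into $\mathcal K_{k+1}$.

Independently draw Haar orthogonal maps $O_1,O_2$ of $\mathbb R^{J\times d}$ and $\theta\sim N(0,D_2I_d/d)$. The map $Ez:=(O_1Az,O_2Bz)$ is an isometry. Set

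$$\begin{aligned}
f(x',x'',x''')&:=\tfrac\eta2\|x'\|^2+\tfrac L2\|x''\|^2-\langle O_1A^{-1}\Lambda z^*,x'\rangle+\tfrac\eta2\|x'''-\theta\|^2,\\
X&:=\{Ez:\|z\|^2\le D_1\}\times\{x'''\in\mathbb R^d:\|x'''\|^2\le D_2\}.
\end{aligned}$$

The gradient noise is $N(0,\nu^2I_d/d)$ in the last block and zero elsewhere. At $(x',x'')=Ez$, the first three terms of $f$ equal $\frac12\langle z,\Lambda z\rangle-\langle\Lambda z^*,z\rangle$. Therefore $x^*=(Ez^*,\bar\theta)$, where $\bar\theta$ is the projection of $\theta$ onto the ball. In particular, $\|x^*\|^2\le D$ for every draw.

*The cost of few samples.* The set $X$ is independent of $\theta$. Each gradient call reveals $\theta$ only through an observation with law $N(\theta,\nu^2I_d/(\eta^2d))$. By the Gaussian posterior variance formula, any estimate of $\theta$ has mean-squared error at least $D_2\sigma^2/(D_2+\sigma^2)$. Moreover,

$$\mathbb E\|\theta-\bar\theta\|^2\le\mathbb E(\|\theta\|^2-D_2)^2/D_2=2D_2/d.$$

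By Minkowski's inequality, the last block contributes at least $D_2\sigma^2/(D_2+\sigma^2)-o(1)$ as $d\to\infty$.

*The cost of few projections.* We generate $O_1$ and $O_2$ as they are used. Adaptively revealed products with a Haar map $O$ or its transpose determine $O$ on a subspace $\mathcal H$. By invariance of Haar measure, $O$ is conditionally a uniform isometry from $\mathcal H^\perp$ onto $(O\mathcal H)^\perp$. The next product $O^Tx$ can thus be generated as an element of $\mathcal H+\operatorname{span}\{G\}$, with $G$ a fresh standard Gaussian.

Projecting a point requires
$$z=AO_1^Tx'+BO_2^Tx'',$$
and returns $Ez$, scaled into the ball, in the first two blocks. The first $J$ projections therefore use independent Gaussian matrices $G_1,\dots,G_{2J}$. Let $\mathcal S\subseteq\mathbb R^d$ be the span of their $2J^2$ rows. Let $\mathcal G$ be the space of matrices whose rows lie in $\mathcal S$; it is invariant under left multiplication.

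We claim that, before projection $k\le J$, the maps $O_1$ and $O_2$ have been revealed only on subspaces of

$$A^{-1}\mathcal K_k+\mathcal G\qquad\text{and}\qquad B\mathcal K_{k-1}+\mathcal G,$$

respectively. For $k=1$, reveal $O_1A^{-1}\Lambda z^*$. Gradient calls need no other information about the two maps. If the claim holds for $k$, then projection $k$ has

$$z\in\mathcal K_k+B^2\mathcal K_{k-1}+\mathcal G=\mathcal K_k+\mathcal G.$$

Computing $Ez$ reveals $O_1$ at $Az\in A^{-1}\mathcal K_{k+1}+\mathcal G$ and $O_2$ at $Bz\in B\mathcal K_k+\mathcal G$. This proves the claim.

If $Q\le J$, the first two blocks of the output consequently lie in $E(\mathcal K_Q+\mathcal G)$. For $z\in\mathcal K_Q$, the matrix $z^*-z$ is supported on the first column and has squared norm at least $D_1(\rho^{2Q}-\rho^{2J})$. Its squared distance to $\mathcal G$ is $(1-\xi)\|z^*-z\|^2$, where $\xi:=\|\Pi_{\mathcal S}e_1\|^2$ and $e_1$ is the first coordinate vector of $\mathbb R^d$. The squared error in these blocks is thus at least
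$$D_1(\rho^{2Q}-\rho^{2J}-\xi).$$
This bound holds trivially if $Q>J$. By rotational symmetry, $\mathbb E[\xi]\le2J^2/d$. By Jensen's inequality, $\mathbb E[\rho^{2Q}]\ge\rho^{2K}$.

*Combining the two costs.* Letting $d\to\infty$ and then $J\to\infty$ gives

$$\mathscr R(M,K)\ge D_1\rho^{2K}+\frac{D_2\sigma^2}{D_2+\sigma^2}.$$

If $\rho^K\le p^*$, take $D_2=D$ to obtain $r_M$. Otherwise take $D_2=\sigma^2(\rho^{-K}-1)<D$ to obtain $h(\rho^K)$. ∎

The two theorems locate the optimal computational budget.

**Proposition 5 (Optimal number of projections)**

(i) Suppose $\nu^2\ge L\eta D$, take $\vartheta=L\eta D/\nu^2$, and let $K^*:=\inf\{K:\mathscr R(M,K)=r_M\}$. Then
$$\frac{\sqrt{\kappa-1}}2\ln\Big(1+\frac D{\sigma^2}\Big)\le K^*\le(m+4)\ln\Big(2+\frac{2D}{\sigma^2}\Big)+K_0.$$
The ratio of these bounds tends to $2$ as $\kappa$, $1/\vartheta$ and $D/\sigma^2$ tend to infinity.

(ii) For any $\nu>0$, suppose $D>\sigma^2$ and $\varepsilon\in(0,1]$. Let $K_\varepsilon:=\inf\{K:\mathscr R(M,K)\le(1+\varepsilon)\sigma^2\}$, and put
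$$\hat K:=\Big\lceil\frac{\ln(D/\sigma^2)}{2\ln(1/\rho)}\Big\rceil,\qquad H:=\frac{\kappa\hat K}\varepsilon.$$
There is a universal constant $C$ such that, whenever $M\ge CH^2$,
$$\hat K-\sqrt\kappa\le K_\varepsilon\le\hat K+C\sqrt\kappa\ln H.$$

*Proof.* **(i)** By Theorem 4, error $r_M$ requires $\rho^K\le p^*$. Also $\ln(1/\rho)=2\operatorname{arsinh}(1/\sqrt{\kappa-1})\le2/\sqrt{\kappa-1}$. The upper bound follows from (7) and Theorem 4.

**(ii)** Theorem 4 gives $\mathscr R(M,K)\ge\rho^{2K}D$. Since $\ln(1/\rho)\ge2/\sqrt\kappa$, error at most $2\sigma^2$ requires $K\ge\hat K-1-\frac14\sqrt\kappa\ln2\ge\hat K-\sqrt\kappa$.

For the upper bound, we warm-start (3) with an inexact Peaceman–Rachford iteration. Put $\lambda:=(\eta L)^{-1/2}$ and

$$P(z):=\arg\min_{x\in\mathbb R^n}\Big\{f(x)+\frac{\|x-z\|^2}{2\lambda}\Big\}.$$

The map $2P-I$ is $\rho$-Lipschitz (Giselsson and Boyd 2017, Theorem 1). The point $z^*:=x^*+\lambda\nabla f(x^*)$ satisfies $P(z^*)=x^*$ and $\Pi_X(2x^*-z^*)=x^*$.

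Let $S:=\lceil\sqrt\kappa\ln(8\hat K)\rceil$, and use batches of size $N:=\lfloor\varepsilon M/(4(S\hat K+1))\rfloor$. For large $C$, we have $N\ge1$. Set $\tilde x_0:=x_1$ and $z_0:=x_1+\lambda g$, where $g$ is a batch gradient at $x_1$. For $j=1,\dots,\hat K$, start at $\tilde x_{j-1}$ and take $S$ unprojected batch gradient steps on the problem defining $P(z_{j-1})$, with steplength $1/(L+1/\lambda)$. Call the result $\tilde P_j$, and set

$$\tilde x_j:=\Pi_X(2\tilde P_j-z_{j-1}),\qquad z_j:=2\tilde x_j-(2\tilde P_j-z_{j-1}).$$

This uses $\hat K$ projections and at most $\varepsilon M/4$ samples.

Let $\delta_j$ be the larger of the root-mean-square norms of $\tilde x_j-x^*$ and $z_j-z^*$. Then $\delta_0\le(1+\sqrt\kappa)\sqrt D+\nu/(\eta\sqrt{\kappa N})$. The inner problem has condition number $\sqrt\kappa$, and its initial root-mean-square error is at most $2\delta_{j-1}$. Each inner step multiplies the mean-squared error by at most $(1-\kappa^{-1/2})^2$ and adds at most $\nu^2/(L^2N)$. Hence

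$$\big(\mathbb E\|\tilde P_j-P(z_{j-1})\|^2\big)^{1/2}\le\frac{\delta_{j-1}}{4\hat K}+\frac\nu{\eta\kappa^{3/4}\sqrt N}.$$

Both $\Pi_X$ and $2\Pi_X-I$ are nonexpansive, and $\rho\ge1/2$. It follows that

$$\delta_j\le\rho\Big(1+\frac1{\hat K}\Big)\delta_{j-1}+\frac{2\nu}{\eta\kappa^{3/4}\sqrt N}.$$

Using $\rho^{\hat K}\sqrt D\le\sigma$, $(1+1/\hat K)^{\hat K}\le3$ and $1/(1-\rho)\le\sqrt\kappa$, we obtain

$$\delta_{\hat K}\le6\sqrt\kappa\,\sigma+\frac{9\nu}{\eta\kappa^{1/4}\sqrt N}\le C_0\sqrt\varepsilon\,H\sigma$$

for a universal $C_0\ge1$. The last step uses $M/N\le8(S\hat K+1)/\varepsilon=O(\sqrt\kappa\hat K^2/\varepsilon)$.

Now apply Theorem 3(i) from $\tilde x_{\hat K}$ with the remaining samples, $\vartheta=1$ and $p=1/(2C_0H)$. The condition $t_0\ge\kappa$ holds for large $C$. The error is at most

$$\frac{\varepsilon\sigma^2}4+\frac{\sigma^2}{1-\varepsilon/4}\le(1+\varepsilon)\sigma^2,$$

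and the expected number of additional projections is $O(\sqrt\kappa\ln H)$. ∎

**Remark:** With all other parameters fixed and $M\to\infty$, we have $r_M\sim\sigma^2$, and part (ii) gives
$$K_\varepsilon=\frac{\ln M}{2\ln(1/\rho)}+O(\ln\ln M).$$
For large $\kappa$, the leading term is about $\frac14\sqrt\kappa\ln M$.

## 4 NUMERICAL ILLUSTRATION

The figures below are evaluations of the bounds, not simulations. Take $\eta=D=1$, $L=10^4$, $\nu^2=10^5$ and $M=10^8$, so that $r_M=1/1001$.

**Optimal number of projections:** Scheme (3) attains $r_M$ with at most 885 projections in expectation. No scheme attains it with 345 or fewer. By Proposition 2(iii), a hard cap of 1050 projections raises the error bound by a relative amount below $3\times10^{-6}$.

**Comparison with (SA):** Consider (SA) with deterministic batches and steplengths at most $2/(L+\eta)$. In the equality case of (6), the Cauchy–Schwarz inequality shows that its error is at least $h(p)$, where $p\ge((\kappa-1)/(\kappa+1))^K$. It therefore needs more than 34,000 projections to attain $r_M$. The term $q^KD$ in the bound of Shanbhag and Blanchet (2015) exceeds $1/3$ for every $K\le M$.

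## 5 CONCLUDING REMARKS

When $\nu^2\ge L\eta D$, an expected $O(\sqrt\kappa\log M)$ projections give exactly the same minimax error as unlimited projections. For smaller noise, the loss is at most $M_0$ samples. We do not know whether this burn-in is necessary, and we claim no improvement over accelerated schemes when $M$ is of order $M_0$ or smaller. Three further questions remain open here: the factor of two in Proposition 5(i), the exponentially small loss under a hard cap, and the case in which gradients can be sampled only inside $X$.

## REFERENCES

Arjevani, Y., and O. Shamir. 2015. "Communication complexity of distributed convex learning and optimization". *NeurIPS*.

Chewi, S., J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. 2023. "Query lower bounds for log-concave sampling". *FOCS*.

Condat, L., and P. Richtárik. 2023. "RandProx: Primal-dual optimization algorithms with randomized proximal updates". *ICLR*.

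Friedlander, M. P., and M. Schmidt. 2012. "Hybrid deterministic-stochastic methods for data fitting". *SIAM J. Scientific Computing* 34 (3).

Ghadimi, S., and G. Lan. 2013. "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II". *SIAM J. Optimization* 23 (4).

Giselsson, P., and S. Boyd. 2017. "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM". *IEEE Trans. Automatic Control* 62 (2).

Grimmer, B., and Q. Shen. 2026. "Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization". arXiv:2610.42048.

Jalilzadeh, A., U. V. Shanbhag, J. H. Blanchet, and P. W. Glynn. 2022. "Smoothed variable sample-size accelerated proximal methods for nonsmooth stochastic convex programs". *Stochastic Systems* 12 (4).

Jiang, L., and A. Pananjady. 2026. "Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation?". arXiv:2603.25657.

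Kulunchakov, A., and J. Mairal. 2020. "Estimate sequences for stochastic composite optimization: Variance reduction, acceleration, and robustness to noise". *J. Machine Learning Research* 21.

Mishchenko, K., G. Malinovsky, S. Stich, and P. Richtárik. 2022. "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!". *ICML*.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Pinsker, M. S. 1980. "Optimal filtering of square-integrable signals in Gaussian noise". *Problems of Information Transmission* 16 (2).

Robbins, H., and S. Monro. 1951. "A stochastic approximation method". *Ann. Math. Statistics* 22:400–407.

Shanbhag, U. V., and J. H. Blanchet. 2015. "Budget-constrained stochastic approximation". *Proceedings of the Winter Simulation Conference*.

Taylor, A., and Y. Drori. 2023. "An optimal gradient method for smooth strongly convex minimization". *Mathematical Programming* 199.

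Upadhyaya, M., D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor. 2026. "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit". arXiv:2605.22929.

Villani, C. 2009. *Hypocoercivity*. Memoirs of the American Mathematical Society 202.

Woodworth, B., and N. Srebro. 2016. "Tight complexity bounds for optimizing composite objectives". *NeurIPS*.

Zhang, L., T. Yang, R. Jin, and X. He. 2013. "$O(\log T)$ projections for stochastic optimization of smooth and strongly convex functions". *ICML*.
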